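# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR LOCALLY CONTRACTING DISCRETE EVENT DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

L'Ecuyer and Haurie studied discounted dynamic programming on Borel spaces when events may be simultaneous. Their local contraction hypothesis asks for one policy with bounded costs and discount factors bounded away from one, and for a lower bound on the cost that is affine in the discount factor and positive when that factor equals one.

Under the same hypothesis, we give a short proof of their main results: uniform convergence of the dynamic programming (DP) procedure on an explicit interval of lower semianalytic functions, the optimality conditions, the existence of ε-optimal policies, and their sufficient conditions for an optimal policy. The proof uses a translation and one scaling identity. It needs no fixed point theorem, and it gives an explicit geometric error bound.

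*Key words.* Dynamic programming, local contraction, simultaneous events, concave operators.

**1. Introduction.** This paper gives a simpler proof of the main theorem of L'Ecuyer and Haurie [7, Proposition 4] and of its companion on optimal policies [7, Proposition 7]. In their *Discrete Event Dynamic Programming* (DEDP) model, successive events need not be separated in time. The one-stage discount factor may therefore equal one, and some policies may have infinite cost.

The proof in [7] first shows that a power of the DP operator $T$ is a contraction, by estimating the discount factor along nearly optimal finite-horizon strategies. The fixed point must then be identified with the optimal cost $V_*$. This takes a second contraction estimate for selected policies, a lemma on the limiting discount factor, an auxiliary invariant set, a family of further fixed points, and a summation of errors over blocks of stages.

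None of these steps is needed. After a constant is added to all value functions, the local contraction hypothesis gives a cost $g\ge\kappa>0$ and a constant $M$ with $T(M)\le M$. The one-stage return $H$ is affine, so
$$H(\lambda V)=\lambda H(V)+(1-\lambda)g.$$
With $\lambda<1$, this identity shows that $T^n(0)$ and $T^n(M)$ approach each other geometrically. With $\lambda>1$, it leaves room to select a stationary policy whose cost is at most $\lambda T^n(M)$. Thus $V_*$ is trapped between the two sequences, and the theorem follows.

The individual devices have precedents. The translation is a constant case of cost shaping [9]. The induction for $\lambda<1$ is the classical one for monotone concave operators (Krasnosel'skii [6], Du [2]), and Lincoln and Rantzer [8] use it for value iteration. The step with $\lambda>1$ is close to the relaxed DP inequalities of [3, 8] and to Hansen's bound for greedy policies in finite shortest path problems [4, Theorem 2]. Our contribution is to recognize the hypothesis of [7] as a translated positivity condition, and to combine these devices so that they bound $V_*$ directly.

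We know of no other published proof of the full theorem, but two bodies of general theory come close. First, the translated model is a nonnegative-cost problem, to which one could apply [1, Chapter 9] and [14], together with the convergence criteria of [8, 15, 16]; see also [5]. That route imports the measurability of $V_*$ and the optimality equation, which are substantial theorems on Borel spaces. Here both are obtained in a few lines. Second, Ren and Stachurski [12] derive optimality results from Du's theorem. Their assumptions, like those of the recent papers [10, 11], give every policy operator a fixed point in the value space, and this fails for a policy of infinite cost. Beyond elementary analysis, we use only standard measurability results from [1, Chapter 7], as does [7].

§2 describes the model, and §3 carries out the translation. The main theorem is proved in §4. The results on optimal policies follow in §5.

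**2. The locally contracting DEDP model.** We keep the setting of [7]. The *state space* $X$ and the *action space* $A$ are Borel spaces. The admissible pairs form an analytic set $\Gamma\subseteq X\times A$ with nonempty sections $A(x)$. The remaining data are a lower semianalytic *cost* $g:\Gamma\to\mathbb R$, a Borel *discount function* $\beta:X\to(0,1]$, and a Borel stochastic kernel $Q$ on $X$ given $X\times A$. For $(x,a)\in\Gamma$, the measure $Q(\cdot|x,a)$ is carried by $\{x':\beta(x')\le\beta(x)\}$. Hence the one-stage discount factor
$$\alpha(x,a)=\frac1{\beta(x)}\int_X\beta(x')\,Q(dx'|x,a)$$
is a Borel function with values in $[0,1]$ on $\Gamma$.

A *policy* is a universally measurable kernel $\mu$ with $\mu(A(x)|x)=1$ for all $x$. It is *nonrandomized* if each $\mu(\cdot|x)$ is a point mass, located at $\mu(x)$. A *strategy* is a sequence $\pi=(\mu_0,\mu_1,\dots)$ of policies, and a policy is identified with the strategy that repeats it. A strategy $\pi$ and an initial state $x$ determine the law of $(x_0,a_0,x_1,a_1,\dots)$, with expectation $E_{\pi,x}$. Put
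$$\beta_n=\frac{\beta(x_n)}{\beta(x_0)},\qquad c_n=\beta_n\,g(x_n,a_n),\qquad V_\pi(x)=E_{\pi,x}\sum_{n\ge0}c_n,\qquad V_*=\inf_\pi V_\pi.$$
Lemma 1 will show that $V_\pi$ is well defined. A strategy is *optimal at* $x$ if $V_\pi(x)=V_*(x)$, *optimal* if $V_\pi=V_*$, and *ε-optimal* if $V_\pi\le V_*+\epsilon$.

We assume throughout that the model is *locally contracting*. This means that there are a policy $\tilde\mu$ and constants $\delta_1<1$, $g_1\ge0$, $K_1$, $K_2$ such that
$$\int\alpha(x,a)\,\tilde\mu(da|x)\le\delta_1,\qquad\int g(x,a)\,\tilde\mu(da|x)\le g_1\qquad(x\in X),\tag{1}$$
$$K_1+K_2>0,\qquad g\ge K_1+K_2\alpha\quad\text{on }\Gamma.\tag{2}$$
The additional lower bound $g_0$ imposed in [7] on the cost of $\tilde\mu$ will not be used.

For $V$ universally measurable and bounded below, the DP operators are
$$H(V)(x,a)=g(x,a)+\frac1{\beta(x)}\int_XV(x')\beta(x')\,Q(dx'|x,a),$$
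$$T(V)(x)=\inf_{a\in A(x)}H(V)(x,a),\qquad T_\mu(V)(x)=\int H(V)(x,a)\,\mu(da|x).$$
They are monotone, and $T(V)\le T_\mu(V)$. We write $\|\cdot\|$ for the supremum norm and $B_1$ for the set of lower semianalytic functions on $X$. As in [7], let
$$B_2=\Big\{V\in B_1:\ K_1+\min(0,K_2)\le V\le\frac{g_1}{1-\delta_1}\Big\}.$$

The following facts are quoted from [1].

(M1) Lower semianalytic functions remain so under sums, multiplication by nonnegative Borel functions, composition with Borel maps, pointwise limits, integration against Borel kernels, and partial minimization (Lemma 7.30, Propositions 7.47 and 7.48). In particular, $H(V)$ and $T(V)$ are lower semianalytic for bounded $V\in B_1$.

(M2) Let $Y$ be a Borel space, $D\subseteq Y\times A$ analytic, $f:D\to\mathbb R$ lower semianalytic and bounded below, and $\epsilon>0$. There is a universally measurable map $\varphi$ on the projection of $D$ to $Y$, with graph in $D$, such that $f(y,\varphi(y))\le\inf_af(y,a)+\epsilon$. It can be chosen to attain the infimum wherever the infimum is attained (Proposition 7.50).

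(M3) Universal measurability is preserved by composition and by integration against universally measurable kernels. The law of the process exists, and expectations of nonnegative functions of finitely many coordinates are the corresponding iterated integrals (Propositions 7.44–7.46).

**3. Reduction to positive costs.** Define
$$\kappa=K_1+K_2,\qquad K=\max(0,K_2),\qquad M=\frac{g_1}{1-\delta_1}+K,\qquad\bar g=g+K(1-\alpha).$$
The function $\bar g$ is lower semianalytic. A bar will mark the objects of the model in which $\bar g$ replaces $g$.

LEMMA 1. (a) *We have $\bar g\ge\kappa$, $\bar H(V+K)=H(V)+K$ and $\bar T(M)\le M$.*

(b) *For every $\pi$ and $x$, the sum $\sum_nc_n$ exists almost surely, its expectation exists in $(-\infty,\infty]$, and $\bar V_\pi(x)=V_\pi(x)+K$.*

PROOF. (a) Since $K\ge K_2$ and $\alpha\le1$, (2) gives $\bar g\ge K_1+K_2\alpha+K_2(1-\alpha)=\kappa$. Next,
$$\bar H(V+K)=H(V)+K(1-\alpha)+K\alpha=H(V)+K.$$
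For $m=g_1/(1-\delta_1)\ge0$, (1) gives $T(m)\le T_{\tilde\mu}(m)\le g_1+\delta_1m=m$. Adding $K$ yields $\bar T(M)\le M$.

(b) Write $c_n=\bar c_n-Kd_n$, where $\bar c_n\ge\kappa\beta_n$ and $d_n=\beta_n(1-\alpha(x_n,a_n))\ge0$. With $b_n=E_{\pi,x}\beta_n$, we have $E_{\pi,x}d_n=b_n-b_{n+1}$. So $b_n$ decreases from $1$ to some $b\ge0$, and $\sum_nd_n$ is integrable with mean $1-b$. This proves the existence claims and shows that
$$V_\pi(x)=\bar V_\pi(x)-K(1-b).$$
If $b=0$, we are done. If $b>0$, then $\bar V_\pi(x)\ge\kappa\sum_nb_n=\infty$, and both costs are infinite. ∎

In particular $\kappa\le\bar T(M)\le M$, so that
$$\rho=1-\kappa/M\in[0,1).$$

By Lemma 1, the translation $V\mapsto V+K$ carries the operators and cost functions of the original model to those of the barred model. It carries $B_2$ onto $\{V\in B_1:\kappa\le V\le M\}$. Propositions 2 and 4 below are unchanged by this translation. In all remaining proofs we therefore drop the bars and assume
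$$g\ge\kappa>0,\qquad T(M)\le M,\qquad B_2=\{V\in B_1:\kappa\le V\le M\}.\tag{3}$$

By (M3), the expected cost of the first $n$ stages of $\pi$ is $T_{\mu_0}\cdots T_{\mu_{n-1}}(0)$. The costs are now positive, so this sequence increases to $V_\pi$. With $\pi'=(\mu_1,\mu_2,\dots)$ and $W\ge0$ universally measurable, it follows that
$$T^n(0)\le V_\pi,\tag{4}$$
$$V_\pi=T_{\mu_0}(V_{\pi'}),\tag{5}$$
$$T_\mu(W)\le W\ \Longrightarrow\ V_\mu\le W.\tag{6}$$
Indeed, (4) follows from $T\le T_{\mu_i}$, (5) from monotone convergence, and (6) from $T_\mu^n(0)\le T_\mu^n(W)\le W$.

**4. Convergence of the DP procedure.** The main theorem is the following. It is Proposition 4 of [7], with an error bound added to part (d).

PROPOSITION 2. *In a locally contracting model, the following hold for every $V\in B_2$ and every policy $\mu$:*

(a) *$T(V)=V$ if and only if $V=V_*$;*

(b) *if $T(V)\le V$, then $V_*\le V$;*

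(c) *if $T(V)\ge V$, then $V_*\ge V$;*

(d) *$\|T^n(V)-V_*\|\le M\rho^n$ for all $n\ge0$;*

(e) *$V_*\in B_2$;*

(f) *$\mu$ is optimal if and only if $T_\mu(V_*)=V_*$;*

(g) *$\mu$ is optimal if and only if $V_\mu\in B_2$ and $T(V_\mu)=V_\mu$.*

Everything rests on one lemma. Under (3), put $L_n=T^n(0)$ and $U_n=T^n(M)$. These functions belong to $B_1$ by (M1). Monotonicity gives $0\le L_n\le U_n\le M$ and $U_{n+1}\le U_n$.

LEMMA 3. *Assume (3), and let $n\ge0$.*

(a) *$L_n\ge(1-\rho^n)U_n$.*

(b) *For every $\lambda>1$, some nonrandomized policy $\mu$ satisfies $V_\mu\le\lambda U_n$.*

PROOF. From $H(\lambda V)=\lambda H(V)+(1-\lambda)g$ and $g\ge\kappa$ we obtain, for bounded $V\in B_1$,
$$T(\lambda V)\ge\lambda T(V)+(1-\lambda)\kappa\qquad(0\le\lambda\le1),\tag{7}$$
$$T(\lambda V)\le\lambda T(V)-(\lambda-1)\kappa\qquad(\lambda\ge1).\tag{8}$$

(a) The case $n=0$ reads $0\ge0$. If the claim holds for $n$, then (7) and $\kappa=(1-\rho)M\ge(1-\rho)U_{n+1}$ give
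$$L_{n+1}\ge T\big((1-\rho^n)U_n\big)\ge(1-\rho^n)U_{n+1}+\rho^n\kappa\ge(1-\rho^{n+1})U_{n+1}.$$

(b) Apply (M2) to $H(\lambda U_n)$ with $\epsilon=(\lambda-1)\kappa$. By (8), the resulting policy satisfies
$$T_\mu(\lambda U_n)\le T(\lambda U_n)+(\lambda-1)\kappa\le\lambda U_{n+1}\le\lambda U_n.$$
Now use (6). ∎

PROOF OF PROPOSITION 2. By (4) and Lemma 3, letting $\lambda\downarrow1$ in part (b),
$$L_n\le V_*\le U_n\le L_n+M\rho^n.\tag{9}$$
For $V\in B_2$, the function $T^n(V)$ also lies between $L_n$ and $U_n$. This proves (d). The function $V_*$ is the limit of $L_n$, hence lies in $B_1$, and $\kappa\le L_1\le V_*\le M$. This proves (e).

Applying $T$ to $L_n\le V_*\le U_n$ gives $L_{n+1}\le T(V_*)\le U_{n+1}$, so $T(V_*)=V_*$ by (9). If $T(V)\le V$, then $T^n(V)\le V$ for all $n$, and (d) gives (b). Part (c) is symmetric, and (a) follows.

If $\mu$ is optimal, (5) gives $T_\mu(V_*)=V_*$. Conversely, this equality and (6) give $V_\mu\le V_*$. This proves (f). Finally, (g) follows from (a) and (e). ∎

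The proof of the main theorem is complete. The two remarks below are not used elsewhere.

REMARK 1. The ratio $\rho$ cannot be lowered in general. Take $X=\{0,1,\dots\}$ with a single action, transitions $x\to x+1$, $g=1$, and $\beta(x)=\delta^x$ for some $0<\delta<1$. Choose $K_1=g_1=1$, $K_2=0$ and $\delta_1=\delta$. Then $\rho=\delta$, $V_*=M$, and $V_*-T^n(1)=M\rho^{n+1}$.

REMARK 2. The $n$-stage contraction property of [7, Lemma 3(a)] also follows from (8), with the same constant. By (3), $T$ maps $B_2$ into itself. Given $V,W\in B_2$ and $n\ge1$, put $t=\|V-W\|/(n\kappa)$. Since $W\ge\kappa$, the inequality
$$T^j(V)\le(1+t)\,T^j(W)+(n-1-j)\,t\kappa$$
holds for $j=0$. It passes from $j$ to $j+1$ for $j<n$, by (8) and the fact that $T(F+s)\le T(F)+s$ for constants $s\ge0$. At $j=n$ it gives $T^n(V)-T^n(W)\le t(M-\kappa)$. By symmetry,
$$\|T^n(V)-T^n(W)\|\le\frac{M-\kappa}{n\kappa}\,\|V-W\|.$$

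**5. Existence of optimal policies.** We now recover Proposition 7 of [7]. Part (a) is immediate from Lemma 3. The other parts follow the lines of [7], except that the measurable accumulation point, obtained there from Schäl [13], is taken directly from (M2).

PROPOSITION 4. *In a locally contracting model, the following hold.*

(a) *For each $\epsilon>0$, some nonrandomized policy is ε-optimal.*

(b) *Some nonrandomized policy is optimal if and only if $H(V_*)(x,\cdot)$ attains its infimum on $A(x)$ for every $x$.*

(c) *If every state $x$ admits a strategy that is optimal at $x$, then some nonrandomized policy is optimal.*

(d) *Let $V\in B_2$. Suppose that, for some $n_0$, the sets*
$$S_n(x,r)=\{a\in A(x):H(T^n(V))(x,a)\le r\}$$
*are compact for all $n\ge n_0$, $x\in X$ and $r\in\mathbb R$. Then there are nonrandomized policies $\mu_0,\mu_1,\dots$ with $T_{\mu_n}(T^n(V))=T^{n+1}(V)$ for $n\ge n_0$. There is also a nonrandomized policy $\mu$ such that $\mu(x)$ is an accumulation point of $(\mu_n(x))_n$ for every $x$. Any such $\mu$ is optimal.*

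PROOF. (a) Choose $n$ with $M\rho^n\le\epsilon/2$, and let $\lambda=1+\epsilon/(2M)$. By (9), the policy of Lemma 3(b) satisfies $V_\mu\le U_n+\epsilon/2\le V_*+\epsilon$.

(b) By Proposition 2(a) and (f), a nonrandomized policy $\mu$ is optimal exactly when $\mu(x)$ minimizes $H(V_*)(x,\cdot)$ for every $x$. If minimizers exist for every $x$, (M2) provides such a policy.

(c) Let $\pi$ be optimal at $x$. By (5) and $V_{\pi'}\ge V_*$,
$$V_*(x)=T_{\mu_0}(V_{\pi'})(x)\ge\int H(V_*)(x,a)\,\mu_0(da|x).$$
The integrand is at least $T(V_*)(x)=V_*(x)$ throughout $A(x)$, so it equals $V_*(x)$ for some $a$. Now apply (b).

(d) For $n\ge n_0$, the sets $S_n(x,r)$ with $r>T^{n+1}(V)(x)$ are nonempty, compact and nested. A common point minimizes $H(T^n(V))(x,\cdot)$, so (M2) provides $\mu_n$. For $n<n_0$, take $\mu_n=\mu_{n_0}$.

Put $e_n=M\rho^n$. Proposition 2(d) gives $|H(T^n(V))-H(V_*)|\le e_n$. Hence each set
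$$S_*(x,r):=\{a\in A(x):H(V_*)(x,a)\le r\}=\bigcap_{n\ge n_0}S_n(x,r+e_n)$$
is compact. Moreover, for $n\ge n_0$,
$$H(V_*)(x,\mu_n(x))\le T^{n+1}(V)(x)+e_n\le V_*(x)+2e_n.$$
For every $\epsilon>0$, the sequence $(\mu_n(x))_n$ thus lies eventually in the compact set $S_*(x,V_*(x)+\epsilon)$. It therefore has accumulation points, and each of them belongs to $A(x)$ and minimizes $H(V_*)(x,\cdot)$.

It remains to choose one measurably. Let $d$ metrize $A$, and apply (M2) with $f=0$ to the Borel set
$$D=\{(s,a)\in A^{\mathbb N}\times A:\ \liminf_nd(s_n,a)=0\}.$$
If $\varphi$ is the resulting map, then $\mu(x)=\varphi\big((\mu_n(x))_n\big)$ is universally measurable by (M3) and selects an accumulation point. Any policy that does so is optimal by Proposition 2(f). ∎
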